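\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand*{\PML}{\mathrm{PML}}
\newcommand*{\Eout}{E_{\mathrm{out}}}
\newcommand*{\relu}{\mathit{relu}}
\newcommand*{\mult}{\mathrm{mult}}
\newcommand*{\bs}[1]{\boldsymbol{#1}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\cTp}{\mathcal{T}^{\mathrm{par}}}

\title{The Exact Cost of Polynomial Counting\\ in Message Passing Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sälzer, Bergsträßer and Lin showed that Message Passing Neural Networks (MPNN)
can check nested polynomial counting constraints on tree-like graphs. For modal
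depth $d$, degree $k$ and $n$ nodes, their networks have $O(dk)$ layers and
accept with certainty $n^{-O(dk)}$. We show that neither product can be avoided,
and we determine the optimal values for counting successors in rooted trees, for
all $d\ge1$ and $k\ge2$. First, $(2k-1)(d-1)+k+1$ layers are necessary, at any
width and with local and global sum, mean and max aggregation. That many layers
suffice with mean alone, provided that $d\le k+1$ or that nodes carry the parity
of their depth. Second, the best certainty attainable with mean and max
aggregation is $\Theta(n^{-k})$ for $d=1$ and $\Theta(n^{-(dk-1)})$ for $d\ge2$.
\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNN) classify a node of a graph after a fixed
number of rounds of communication. Logics give a precise account of what such
networks can count. Until recently, the counting constraints considered were
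mostly linear. Sälzer, Bergsträßer and Lin~\cite{SBL} introduced Peano modal
logic (PML), whose modalities impose polynomial constraints on numbers of nodes,
and translated large fragments of it into MPNN with mean aggregation.

Their translation has two costs. A formula of modal depth $d$ and degree $k$
becomes a network with $O(dk)$ layers, although the formula only looks $d$ steps
away from the focus. Also, the network signals acceptance by a very small number,
its \emph{certainty}, which is $n^{-O(dk)}$ on graphs with $n$ nodes. Both
products arise because the nesting levels are evaluated one after another. A
different network might work on all levels at once, pass on partial results, or
use global aggregation as a shortcut. One could therefore hope for $O(d+k)$ in
both places.

\emph{We prove that both products are necessary, and we find the exact
constants.} Let
\[
  \Lambda(d,k)=(2k-1)(d-1)+k+1,
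  \qquad
  \kappa(d,k)=\begin{cases} k & \text{if } d=1,\\ dk-1 & \text{if } d\ge 2.\end{cases}
\]
Table~\ref{tab:overview} gives an overview. The lower bounds allow any width, real
weights and exact arithmetic. They hold on trees of height $d$, in which the focus
has heard from every node after $d$ rounds. For $d=1$ they also show that the
$k+1$ layers in \cite[Lemma~1]{SBL} cannot be reduced by even one.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
 & Bound in \cite{SBL} & Optimum & Cannot be beaten with & Attained with\\
\midrule
Layers & $O(dk)$ & $\Lambda(d,k)$ & mean, sum, max (Th.~\ref{th:layerlower})
  & mean (Th.~\ref{th:layerupper})\\
Certainty & $n^{-O(dk)}$ & $\Theta(n^{-\kappa(d,k)})$ & mean, max (Th.~\ref{th:certlower})
  & mean (Th.~\ref{th:certupper})\\
\bottomrule
\end{tabular}
\caption{Worst-case cost on trees of formulas with modality $\Eout$, modal depth
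$d$ and degree $k\ge2$. If $d>k+1$ and depth parities are not given, our upper
bound on layers is $\Lambda(d,k)+d-k-1$.}
\label{tab:overview}
\end{table}

Both lower bounds use \emph{swaps}. A swap replaces some subtrees below a node by
equally many others, so that one more child satisfies a given subformula. We
construct swaps that the rest of the tree notices only late, or only faintly. A
finite difference across the boundary of a polynomial constraint turns a swap for
one level into a swap for the next. Each level adds $2k-1$ rounds to the delay, or
weakens the signal by a factor of order $n^{k}$.

\paragraph{Conditions.}
Our inputs are rooted trees with self-loops and a marked root, and our formulas
use the modality $\Eout$. This is the basic example of the tree-like setting of
\cite[Section~4]{SBL}. The lower bounds persist for all larger classes of graphs
and formulas, in particular for those of \cite[Theorem~7]{SBL}. They do not concern
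the regular graphs to which \cite[Theorem~6]{SBL} restricts networks with mean
aggregation alone. Our upper bounds show that on trees this restriction is not
needed. Sum aggregation must be excluded from the bound on certainty, since it
allows certainty $1$.

\paragraph{Organization.}
Section~\ref{sec:prelims} fixes the model and introduces swaps.
Section~\ref{sec:layers} treats the number of layers, and
Section~\ref{sec:certainty} treats the certainty. Section~\ref{sec:outlook} lists
what remains open. Three elementary facts about polynomials are proved in
Appendix~\ref{app}.

\subsection{Related Work}

Barceló et al.~\cite{Barcelo} related MPNN to graded modal logic. Benedikt et
al.~\cite{Benedikt} and Nunn et al.~\cite{Nunn} extended the connection to linear
arithmetic. Schönherr and Lutz~\cite{SL} characterised mean aggregation, using its
stability under small changes of the input. Kuusisto and Lutz~\cite{KL} survey the
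area.

The closest work is \cite{SBL}, together with its counterpart for
transformers~\cite{SKKZL}. Multiplication by gating and averaging, and the use of
a marked node or a self-loop to align denominators, come from these two papers.
Our upper bounds refine their constructions. The paper \cite{SKKZL} also shows
that $k$ attention layers suffice for degree $k$, separates one layer from two,
and uses the constraint $y\le x^k$ as a test case.

It is a standard observation that the states of a ReLU network on a parametrised
family of inputs are piecewise polynomial or rational in the parameters. See
Rosenbluth, Tönshoff and Grohe~\cite{RTG}, Khalife and Basu~\cite{KB}, and
\cite{SKKZL}. For $d=1$, our bound on layers is a degree count of this kind. The
new point is that the costs of the nesting levels accumulate. We know of no earlier
lower bound, on layers or on certainty, that grows with the product $dk$. The
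depth bounds of Loukas~\cite{Loukas} are of a different kind, as they limit the
number of bits per message. Our induction is similar in spirit to round
elimination~\cite{MNSW}, and signed weights that annihilate polynomials of low
degree are a familiar tool for threshold functions~\cite{ABFR}.

\section{Preliminaries}
\label{sec:prelims}

Throughout, $d\ge1$ and $k\ge2$, and $\|\cdot\|$ is the maximum norm. Graphs are
finite and directed. Each node carries a set of \emph{colours}, encoded as a vector
over $\{0,1\}$. We write $n$ for the number of nodes.

We denote by $\cT$ the class of rooted trees with edges from parents to children,
a self-loop at every node, and a distinguished colour, the \emph{mark}, that holds
exactly at the root. The root is the \emph{focus}, at which formulas and networks
are evaluated. The out-neighbours of a node $u$ are thus $u$ and its children, and
$D_u$ denotes their number. The in-neighbours are $u$ and its parent, if it has
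one. The subclass $\cTp\subseteq\cT$ consists of the trees in which a second
distinguished colour holds exactly at the nodes of even depth.

\subsection*{Message Passing Neural Networks}

An MPNN $M$ with $L$ layers assigns a state $\bs h_u^{(t)}$ to each node $u$ at
each time $t=0,\dots,L$. The state $\bs h_u^{(0)}$ is the colour vector of $u$, and
\[
  \bs h_u^{(t+1)}=\mathit{comb}_{t+1}\bigl(\bs h_u^{(t)},\
  \mathit{in}_u^{(t)},\ \mathit{out}_u^{(t)},\ \mathit{glob}^{(t)}\bigr).
\]
The last three arguments aggregate the states at time $t$ of the in-neighbours of
$u$, of the out-neighbours of $u$, and of all nodes. Each $\mathit{comb}_t$ is a
feedforward network with activation $\relu(x)=\max(0,x)$. The output $M(G)$ is the
last coordinate of the final state of the focus. Statements about times always
refer to $t\le L$.

Let $A\subseteq\{\text{mean},\text{sum},\text{max}\}$, with max taken
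coordinatewise. As in \cite{SBL}, $\cM_A$ is the class of MPNN with rational
weights in which each aggregation is one function from $A$. We prove lower bounds
for the larger class $\cM_A^*$, in which weights are real and each layer receives
\emph{all} aggregates from $A$ of each of the three multisets.

\subsection*{Peano Modal Logic}

The formulas of $\PML^{\mathrm{out}}$ are given by
\[
  \varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid
  \langle\Eout\rangle_{\psi}(\varphi_1,\dots,\varphi_m),
\]
where $p$ is a colour and $\psi(x_1,\dots,x_m)$ is a Boolean combination of
polynomial inequalities with integer coefficients. The last formula holds at $u$
if $\psi(n_1,\dots,n_m)$ is true, where $n_i$ is the number of out-neighbours of
$u$ that satisfy $\varphi_i$. In \cite{SBL} it is written with $m$ copies of
$\Eout$. With the global modality $\top$ in place of $\Eout$, the counts range
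over all nodes. We write $\PML^{\mathrm{out}}_{d,k}$ for the formulas with at most
$d$ nested modalities and with polynomials of total degree at most $k$.

An MPNN $M$ \emph{decides} $\varphi$ over a class if $M(G)>0$ is equivalent to
$G\models\varphi$ for all $G$ in the class. Following \cite{SBL}, it
\emph{recognises $\varphi$ with certainty} $c(n)\in(0,1]$ if $M(G)=c(n)$ whenever
$G\models\varphi$, and $M(G)=0$ otherwise.

\subsection*{Branches and Environments}

A \emph{branch} $T$ is a finite rooted tree with coloured nodes and a positive real
\emph{multiplicity} on each edge. Its root is called the \emph{top}. Let $\mu(u)$
be the product of the multiplicities on the path from the top to $u$. The
\emph{size} of $T$ is $|T|=\sum_u\mu(u)$. A branch with integer multiplicities
stands for the tree with self-loops in which every subtree is repeated according
to its multiplicity. This tree has $|T|$ nodes.

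An MPNN can be run on any branch. Outgoing aggregation at $u$ gives weight $1$ to
$u$ and weights each child by the multiplicity of its edge. Ingoing aggregation
sees $u$ and its parent once each. Global aggregation uses the weights $\mu$.
Maxima ignore weights. In the \emph{closed run}, the top is marked and has no
parent. For integer multiplicities this is the ordinary run on the tree that the
branch stands for.

We also run branches as parts of a larger tree. An \emph{environment} $e$ consists
of a \emph{tag}, which is a fresh colour to be added to the top, and of arbitrary
real vectors $\bs p^{(t)}$ and $\bs g^{(t)}$ for all times $t$. In the \emph{run in
$e$}, the top has a parent with state $\bs p^{(t)}$, and the global aggregates are
replaced by $\bs g^{(t)}$. For this run, let
\[
  H^t(T,e)=\bs h^{(t)}_{\mathrm{top}},\qquad
  S^t(T,e)=\sum_{u}\mu(u)\,\bs h^{(t)}_u .
\]
Suppose that $T$ hangs, with a tag, directly below the top of a branch $B$. Every
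run of $B$, closed or not, restricts to the run of $T$ in an \emph{induced}
environment. This environment consists of the tag, the states of the top of $B$,
and the global aggregates used in the run of $B$. All children with the same tag
have the same induced environment.

A branch of \emph{level} $j$ will always be placed with its top at depth $d-j$. We
give its nodes the parity colour accordingly and do not mention this again. All
trees in our lower bounds then lie in $\cTp$.

\subsection*{Swaps}

A \emph{family} $\cF$ is a finite indexed collection of branches with integer
multiplicities and a common size, which we denote by $|T|$. Each member is
\emph{true} or \emph{false}, according to whether its top satisfies a given
formula. Let $f\ge1$ be the number of true members. Fix an integer $K\ge1$. A
\emph{swap} is a map $w\colon\cF\to\mathbb Z$ such that
\begin{itemize}
\item $\sum_T w(T)=0$ and $|w(T)|\le2^K$ for all $T$, and
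\item $w$ is $1$ on one true member and $0$ on all other true members.
\end{itemize}
A family has only finitely many swaps.

\begin{example}
\label{ex:diff}
Let $T_0,\dots,T_K$ be members with distinct indices, of which only $T_0$ is true.
Put $w(T_i)=(-1)^i\binom Ki$, and $w=0$ elsewhere. We call $w$ a \emph{difference
swap}. It satisfies $\sum_i w(T_i)P(i)=0$ for every polynomial $P$ of degree less
than $K$.
\end{example}

For an integer $N>f$, a swap $w$ and a real $x\in[f,N]$, define
\[
  \mult_w(T,x)=(x-f)\,w(T)+
  \begin{cases}1&\text{if $T$ is true,}\\ 2^KN&\text{if $T$ is false.}\end{cases}
\]
These numbers are at least $1$, and their sum depends on neither $x$ nor $w$.
Their sum over the true members is $x$. At $x=f$ they do not depend on $w$.

\section{The Number of Layers}
\label{sec:layers}

We use colours $p_1,p_2$ and $a_j,b_j$ for $j<d$, and the formulas
\[
  \varphi_0=p_1\wedge p_2,\qquad
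  \varphi_{j+1}=\langle\Eout\rangle_{x^k\le y}
  (a_j\wedge\varphi_j,\ b_j\wedge\varphi_j).
\]
Clearly $\varphi_d\in\PML^{\mathrm{out}}_{d,k}$.

\subsection*{Lower Bound}

Fix $M\in\cM^*_{\{\mathrm{mean},\mathrm{sum},\mathrm{max}\}}$, and put $K=k+1$ and
$\tau_j=j(2k-1)$. A branch of level $j$ is true if its top satisfies $\varphi_j$.
Such branches will contain no colour $a_i$ or $b_i$ with $i\ge j$, and adding one
as a tag does not affect $\varphi_j$. A swap $w$ is \emph{invisible until $\tau$}
in the environment $e$ if
\[
  \sum_T w(T)H^t(T,e)=0\quad\text{and}\quad\sum_T w(T)S^t(T,e)=0
  \qquad\text{for all }t\le\tau.
\]

Let $\cF$ be a family of level $j$, let $w,w'$ be swaps, and let $x,y\in[f,N]$. The
branch $B_{w,w'}(x,y)$ has a new top, below which every $T\in\cF$ hangs twice: with
tag $a_j$ and multiplicity $\mult_w(T,x)$, and with tag $b_j$ and multiplicity
$\mult_{w'}(T,y)$. Its size and the total multiplicity below its top do not depend
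on $w,w',x,y$. For integers $x,y$ it is true exactly if $x^k\le y$. The self-loop
plays no role here, since the top carries neither $a_j$ nor $b_j$. The branch
$B^0=B_{w,w'}(f,f)$ does not depend on the swaps, so we may choose them after
seeing its run.

\begin{lemma}
\label{lem:freeze}
Run the branches $B_{w,w'}(x,y)$ closed, or in one fixed environment. Let $e_a$ and
$e_b$ be the environments that the run of $B^0$ induces for the two tags. Suppose
that $w$ is invisible until $\tau$ in $e_a$, and $w'$ is invisible until $\tau$ in
$e_b$. Then no state at a time $t\le\tau+1$ depends on $(x,y)$.
\end{lemma}

\begin{proof}
The claim holds at time $0$. Suppose that all states at a time $t\le\tau$ are those
of the run of $B^0$. Then all maxima are as in that run. So are all ingoing
aggregates, and all outgoing aggregates below the top. The outgoing sum at the top
changes by
\[
  (x-f)\sum_T w(T)H^t(T,e_a)+(y-f)\sum_T w'(T)H^t(T,e_b)=0 .
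\]
In a closed run, the global sum changes by the same expression with $S^t$ in place
of $H^t$, which is also $0$. The denominators of the means are constant. Hence all
combination functions receive the same inputs as in the run of $B^0$.
\end{proof}

Once the top notices a swap, it needs a round trip to its children for each further
multiplication. This yields a longer delay for the next level.

\begin{lemma}
\label{lem:invisible}
For every $j<d$ there is a family $\cF_j$ of level $j$ that has, for every
environment, a swap that is invisible until $\tau_j$ in it.
\end{lemma}

\begin{proof}
Let $\cF_0$ consist of four single nodes with colours $\{p_1,p_2\}$, $\{p_1\}$,
$\{p_2\}$ and $\emptyset$. The swap $(1,-1,-1,1)$ annihilates the colour vectors,
so it is invisible until $\tau_0=0$.

Given $\cF_j$, let $\cF_{j+1}$ consist of the branches $B_{w,w'}(x,y)$ for all swaps
$w,w'$ and all integers $x,y\in[f,N]$, where $N$ is fixed below. Let $e$ be an
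environment. Run $B^0$ in $e$, and choose $w$ and $w'$ invisible until $\tau_j$ in
the two induced environments. Write $B(x,y)=B_{w,w'}(x,y)$. By
Lemma~\ref{lem:freeze}, its states in $e$ are constant in $(x,y)$ up to time
$\tau_j+1$.

From then on we apply Lemma~\ref{lem:piecewise}. The states are polynomials in
$(x,y)$ on the cells cut out by the signs of a finite set $Q$ of polynomials. If the
degrees are at most $\alpha$ at the top and at most $\beta$ elsewhere, then one
layer later they are at most $\max(\alpha,\beta+1)$ and $\max(\alpha,\beta)$. By
induction, the degrees at time $\tau_j+i$, for $i\ge1$, are at most
\[
  \lfloor i/2\rfloor\ \text{ at the top}\qquad\text{and}\qquad
  \lfloor (i-1)/2\rfloor\ \text{ elsewhere.}
\]
Up to time $\tau_{j+1}=\tau_j+2k-1$, all states and all members of $Q$ therefore
have degree at most $k-1$. The weights $\mu(u)$ are affine in $(x,y)$. So for
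$t\le\tau_{j+1}$, both $H^t(B(x,y),e)$ and $S^t(B(x,y),e)$ are polynomials of degree
at most $k$ on each cell.

Lemma~\ref{lem:piecewise} also gives $|Q|\le J$, where $J$ depends only on $M$ and
$\cF_j$, and not on $N$, $e$ or the swaps. Take $N$ as in Lemma~\ref{lem:curve} for
this $J$. Then there is an integer $x$ such that the points $(x,x^k-i)$, for
$0\le i\le K$, lie in one cell. Among the branches $B(x,x^k-i)$, only the one with
$i=0$ is true. Their difference swap is invisible until $\tau_{j+1}$ in $e$, because
$k<K$.
\end{proof}

\begin{theorem}
\label{th:layerlower}
Every $M\in\cM^*_{\{\mathrm{mean},\mathrm{sum},\mathrm{max}\}}$ that decides
$\varphi_d$ or $\neg\varphi_d$ over $\cTp$ has at least $\Lambda(d,k)$ layers.
\end{theorem}

\begin{proof}
Suppose that $M$ has $L\le\Lambda(d,k)-1=\tau_{d-1}+k$ layers. Form the branches
$B_{w,w'}(x,y)$ from $\cF_{d-1}$ and consider their closed runs. By
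Lemma~\ref{lem:invisible}, we can choose $w$ and $w'$ invisible until $\tau_{d-1}$ in
the environments induced by the closed run of $B^0$. By Lemma~\ref{lem:freeze}, the
states are constant in $(x,y)$ up to time $\tau_{d-1}+1$.

At most $k-1$ layers remain, and by Lemma~\ref{lem:piecewise} each raises the degree
by at most one. So the sign of the output is determined by the signs of at most $J$
polynomials of degree less than $k$, where $J$ does not depend on $N$. Take $N$ as in
Lemma~\ref{lem:curve}. For some integer $x$, the outputs on $B_{w,w'}(x,x^k)$ and
$B_{w,w'}(x,x^k-1)$ have the same sign. The first tree satisfies $\varphi_d$ and the
second does not, which is a contradiction.
\end{proof}

\subsection*{Matching Upper Bound}

\begin{theorem}
\label{th:layerupper}
Let $\varphi\in\PML^{\mathrm{out}}_{d,k}$. There is an MPNN in
$\cM_{\{\mathrm{mean}\}}$ with $\Lambda(d,k)$ layers that recognises $\varphi$ over
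$\cTp$ with certainty $n^{-dk}$. Over $\cT$, the same holds with
$\Lambda(d,k)+\max(0,d-k-1)$ layers.
\end{theorem}

\begin{proof}
Linear combinations, minima and $\relu$ are computed inside combination functions
and cost no layer. All stored values are nonnegative and are kept for later use.
Different computations run in parallel in different coordinates.

\emph{Auxiliary values.} Let $\lambda_0$ be the mark. If all nodes hold the same
$y\in[0,1]$, then the global mean of $\min(y,\lambda_0)$ is $y/n$. Hence all nodes
hold $n^{-t}$ after layer $t$. For any stored value $y$, a node $u$ other than the
root obtains the value of its parent in one layer, as twice the ingoing mean minus
$y_u$. At the root this expression gives the root's own value. In particular,
layer~1 yields the indicator $\nu$ of the out-neighbours of the root.

We also need bits $\sigma_0,\sigma_1$ such that every node of depth less than $d$ has
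exactly one of them, and none of its children has that one. Over $\cTp$ we take the
parity colour and its negation. Over $\cT$, let $\lambda_{i+1}$ be the minimum of
$1-\lambda_0$ and the parent's $\lambda_i$. Then $\lambda_i$ indicates depth $i$ and
is available after layer $i$. Summing the $\lambda_i$ over even and over odd $i<d$
gives the two bits after layer $d-1$.

\emph{Stages.} The \emph{$j$-type} of a node is the set of subformulas of $\varphi$ of
modal depth at most $j$ that it satisfies. Let $\varepsilon_j=n^{-jk}$. After stage
$j<d$, each node $u$ of depth at most $d-j$ will hold a flag $F_\theta(u)$ for each
$j$-type $\theta$. The flag is $\varepsilon_j$ if $u$ has type $\theta$, and $0$
otherwise. Stage $0$ is propositional and takes layer~1.

Consider a stage $j$ with $1\le j<d$ and a node $u$ of depth at most $d-j$. Write
$\varepsilon=\varepsilon_{j-1}$, and let $n_\theta$ be the number of out-neighbours of
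$u$ with $(j-1)$-type $\theta$. The flags of stage $j-1$ are correct at all these
nodes. We use two operations on a value $y_u\in[0,\varepsilon]$.

\begin{itemize}
\item \emph{Division by $D_u$, in one layer.} Let $o_i$ be the outgoing mean of
$\min(y,\sigma_i)$. If $u$ has the bit $\sigma_i$, then only $u$ itself contributes to
$o_i$. So $\min(o_0,\sigma_0)+\min(o_1,\sigma_1)=y_u/D_u$ at $u$.

\item \emph{Multiplication by $n_\theta/D_u$, in two layers.} Each node fetches its
parent's value of $y$ and takes the minimum with its own flag $F_\theta$. Let
$o_\theta$ be the outgoing mean of the results at $u$. If $\theta$ is not the type of
$u$, then the self-loop contributes $0$, and $o_\theta=y_un_\theta/D_u$. The value
$o'_\theta=\min(o_\theta,\varepsilon-F_\theta(u))$ equals $o_\theta$ for these types,
and is $0$ for the type of $u$. Since $\sum_\theta n_\theta=D_u$, we get for every
$\theta$
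\[
  y_un_\theta/D_u=o'_\theta+\min\Bigl(F_\theta(u),\ y_u-\sum_{\theta'}o'_{\theta'}\Bigr).
\]
\end{itemize}

The outgoing mean of $F_\theta$ gives $\varepsilon n_\theta/D_u$ in one layer. For a
monomial $X$ of degree $r\ge1$ in the $n_\theta$, we thus obtain $\varepsilon X/D_u^r$
in $2r-1$ layers, and $\varepsilon X/D_u^k$ after $k-r$ further divisions. For $X=1$ we
divide $\varepsilon$ by $D_u$ a total of $k$ times. In all cases $2k-1$ layers suffice.

Each inequality to be checked at $u$ has the form $P\le0$, for an integer polynomial
$P$ of degree at most $k$ in the $n_\theta$. As $D_u\le n$, the value
\begin{equation}
\label{eq:clip}
  \min\bigl(\varepsilon_j,\ \relu(\varepsilon P/D_u^k)\bigr)
\end{equation}
is $\varepsilon_j$ if $P>0$, and $0$ otherwise. The old flags are rescaled to
$\min(\varepsilon_j,F_\theta)$. Conjunction is $\min$ and negation is subtraction from
$\varepsilon_j$, so we obtain the new flags. The number $\varepsilon_j$ is available in
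time, because $jk\le1+j(2k-1)$.

\emph{Final stage.} Now let $n_\theta$ count the out-neighbours of the root by
$(d-1)$-type. If all nodes hold the same $y\in[0,\varepsilon_{d-1}]$, then the global
mean of $\min(y,F_\theta,\nu)$ is $yn_\theta/n$. Division by $n$ also takes one layer.
So $k$ layers yield $\varepsilon_{d-1}X/n^k$ for all monomials $X$ of degree at most
$k$. As in \eqref{eq:clip}, the root evaluates $\varphi$ with values in
$\{0,\varepsilon_d\}$.

Over $\cTp$ we have used $1+(d-1)(2k-1)+k$ layers. Over $\cT$, the divisions of stage~1
wait until layer $d-1$ is complete. A monomial of degree $r$ is then ready after layer
$\max(2r,d-1)+k-r$, which is at most $2k+\max(0,d-k-1)$. Later stages incur no further
delay.
\end{proof}

\section{The Certainty}
\label{sec:certainty}

For the certainty we use colours $p_1$, $a_j$, $b_j$ and $c_{j,0},\dots,c_{j,k-2}$, and
the formulas
\[
  \chi_0=p_1,\qquad
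  \chi_{j+1}=\langle\Eout\rangle_{\psi}
  (a_j\wedge\chi_j,\ b_j,\ c_{j,0},\dots,c_{j,k-2}),
\]
where $\psi(x,y,z_0,\dots,z_{k-2})$ is the constraint
\[
  z_0+z_1y+\dots+z_{k-2}\,y^{k-2}\ \le\ x\,y^{k-1}.
\]
Again $\chi_d\in\PML^{\mathrm{out}}_{d,k}$. We will fix $y$ to a large integer $R$.
Raising $z_0$ by $1$ is then offset by raising $x$ by only $R^{1-k}$. We will also keep
$x$ bounded independently of $R$, so that only boundedly many children of a node are
not leaves. The whole tree then has $\Theta(R)$ nodes rather than $\Theta(R^d)$, which
is what preserves the factor $d$ in the exponent.

\subsection*{Lower Bound}

Fix $M\in\cM^*_{\{\mathrm{mean},\mathrm{max}\}}$ with $L$ layers, and put $K=L+2$. A
branch of level $j$ is now true if its top satisfies $\chi_j$. A swap $w$ is
\emph{$\varepsilon$-faint} in the environment $e$ if
\[
  \Bigl\|\sum_T w(T)H^t(T,e)\Bigr\|\le\varepsilon
  \quad\text{and}\quad
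  \Bigl\|\sum_T w(T)S^t(T,e)\Bigr\|\le\varepsilon\,|T|
  \qquad\text{for all }t\le L.
\]
The following is a quantitative form of Lemma~\ref{lem:freeze}.

\begin{lemma}
\label{lem:lipschitz}
For $x\in[f,N]$, let $B(x)$ be a branch whose top has below it the members $T$ of a
family, with a common tag and multiplicities $\mult_w(T,x)$, and further subtrees that
do not depend on $x$. Let $D$ be $1$ plus the total multiplicity below the top. Run
$B(x)$ in a fixed environment and put $\gamma=1/D$, or run it closed and put
$\gamma=\max(1/D,|T|/|B(x)|)$.

Suppose that $w$ is $\varepsilon$-faint in the environment induced by the run of
$B(f)$. Then every state is a Lipschitz function of $x$ with constant
$C\gamma\varepsilon$, where $C$ depends only on $M$, $N$ and $W=\sum_T|w(T)|$.
\end{lemma}

\begin{proof}
Note that $\gamma\le1$, and that $D$, $|B(x)|$ and $\gamma$ do not depend on $x$. Let
$x,x'\in[f,N]$, and suppose that $w$ is $\varepsilon'$-faint in the environment $e'$
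induced at $x'$. Let $\Delta_t$ be the largest distance at time $t$ between the states
of a node in the runs at $x$ and at $x'$.

Maxima, and means with fixed weights, differ by at most $\Delta_t$. The outgoing means
at the top differ by a weighted mean of differences of states, plus
$(x-x')\sum_Tw(T)H^t(T,e')/D$. In a closed run, the global means differ by a weighted
mean of differences of states, plus $(x-x')\sum_Tw(T)S^t(T,e')/|B(x)|$. So all inputs of
the combination functions differ by at most $\Delta_t+\gamma\varepsilon'|x-x'|$. These
functions are Lipschitz and $\Delta_0=0$. Hence
\begin{equation}
\label{eq:lip}
  \Delta_t\le C_1\gamma\varepsilon'|x-x'|\qquad\text{for all }t\le L,
\end{equation}
where $C_1$ depends only on $M$.

First apply \eqref{eq:lip} with $x'=f$ and $\varepsilon'=\varepsilon$. It shows that each
state, for every $x$, is within $C_1N\varepsilon$ of its value at $f$. Therefore $w$ is
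$(1+C_1NW)\varepsilon$-faint in the environment induced at every point of $[f,N]$. A
second application of \eqref{eq:lip}, with arbitrary $x'$, proves the lemma.
\end{proof}

Unlike in Section~\ref{sec:layers}, the branches in a difference swap will induce
different environments for their children. We therefore construct swaps that are faint
in several environments at once. Below, the constants in $O(\cdot)$ may depend on
$M,d,k$ and the number of environments. They never depend on $R$ or on the environments
themselves, and neither does the meaning of ``large $R$''.

\begin{lemma}
\label{lem:faint}
For all $j<d$ and $m\ge1$, there are families $\cF_{j,m}(R)$ of level $j$, one for each
large integer $R$, with the following properties.
\begin{enumerate}
\item The index set, the truth values and the underlying coloured trees do not depend on
$R$. The common size is $1$ if $j=0$, and an increasing affine function of $R$ otherwise.
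\item For any $m$ environments, some swap is $O(R^{-jk})$-faint in all of them.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$, for all $m$ at once. For $j=0$, take two single nodes, with and
without the colour $p_1$, and the swap $(1,-1)$. Means, maxima and combination functions
are Lipschitz. So in any common environment the two states differ by $O(1)$ at all times.

For the step from $j$ to $j+1$, let $\cF=\cF_{j,m(K+1)}(R)$, with $f$ true members. The
integer $N$ is fixed in Step~2 and does not depend on $R$.

\emph{Step 1: the branches.} Let $w$ be a swap on $\cF$, let $\bs z\in[1,NR]^{k-1}$ and
$x\in[f,N]$. The branch $B_w(\bs z,x)$ has a new top with the following children:
\begin{itemize}
\item each $T\in\cF$, with tag $a_j$ and multiplicity $\mult_w(T,x)$;
\item a leaf of colour $b_j$ with multiplicity $R$;
\item for $0\le l\le k-2$, a leaf of colour $c_{j,l}$ with multiplicity $z_l$;
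\item a blank leaf with multiplicity $kNR-\sum_l z_l$.
\end{itemize}
Its size and the total multiplicity below its top do not depend on $w$, $\bs z$ or $x$.
The size is increasing and affine in $R$, and the total multiplicity is at least $R$.

We parametrise the boundary of the constraint. For $\bs s\in[f,N]^{k-1}$, with
coordinates $s_1,\dots,s_{k-1}$ and with $s_0=0$, let $\pi(\bs s)=(\bs z,x)$ be given by
\[
  z_l=Rs_{l+1}-s_l\quad(0\le l\le k-2),\qquad x=s_{k-1}.
\]
For $R>N$ we have $\bs z\in[1,NR]^{k-1}$. The sum $\sum_lz_lR^l$ telescopes to
$xR^{k-1}$. Put $\bs\delta=(R^{-1},R^{-2},\dots,R^{1-k})$. Let $\bs s$ be a point of the
grid $\Gamma=\{f+1,\dots,N-1\}^{k-1}$, and let $0\le i\le K<R$. Then
$\bs s+i\bs\delta\in[f,N]^{k-1}$, and
\begin{equation}
\label{eq:shift}
  \pi(\bs s+i\bs\delta)=(\bs z^i,\ s_{k-1}+iR^{1-k}),
\end{equation}
where $\bs z^i$ arises from the $\bs z$-part of $\pi(\bs s)$ by adding $i$ to $z_0$.
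Define
\[
  B_{w,\bs s,i}=B_w(\bs z^i,s_{k-1}).
\]
This branch has integer multiplicities. The left side of $\psi$ exceeds the right side by
$i$, so the branch is true exactly if $i=0$. Let $\cF_{j+1,m}(R)$ consist of all
$B_{w,\bs s,i}$. Property~1 holds.

\emph{Step 2: a grid point that suits every swap.} Let $m$ environments be given. For each
of them and each swap $w$ on $\cF$, apply Lemma~\ref{lem:piecewise} to the branches
$B_w(\pi(\bs s))$, with $\bs s$ ranging over $[f,N]^{k-1}$ and starting from time $0$. Let
$Q$ be the union of the resulting sets of polynomials. Its members have degree at most $L$.
On each cell of $Q$, all states in all these runs are polynomials in $\bs s$ of degree at
most $L$. The number of swaps and the underlying tree do not depend on $N$ or $R$. Hence
$|Q|\le J$, for some $J$ that is independent of $N$, $R$ and the environments. Fix
$N=f+JL+2$.

Apply Lemma~\ref{lem:ball} to the product of the nonzero members of $Q$. It gives a point
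$\bs s\in\Gamma$ such that none of them vanishes within distance $\rho$ of $\bs s$, where
$\rho>0$ is independent of $R$ and the environments. This ball is connected, so it lies in
one cell. For $R>K/\rho$ it contains $\bs s+i\bs\delta$ for all $0\le i\le K$. Thus, for
\emph{every} swap $w$, each state of $B_w(\pi(\bs s+i\bs\delta))$ is a polynomial in $i$ of
degree at most $L$.

\emph{Step 3: a swap that suits this grid point.} The branches $B_w(\bs z^i,f)$, for
$0\le i\le K$, do not depend on $w$. Their runs in the $m$ given environments induce
$m(K+1)$ environments for the tag $a_j$. By the induction hypothesis, some swap $w$ is
$O(R^{-jk})$-faint in all of them. By \eqref{eq:shift}, the branches $B_{w,\bs s,i}$ and
$B_w(\pi(\bs s+i\bs\delta))$ differ only in $x$, and by at most $KR^{1-k}$. We apply
Lemma~\ref{lem:lipschitz} for each $i$. In each given environment, the states of
$B_{w,\bs s,i}$ therefore satisfy
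\begin{equation}
\label{eq:approx}
  \bs h^{(t)}_u=P_{u,t}(i)+O\bigl(\gamma R^{-jk}R^{1-k}\bigr)\qquad(0\le i\le K),
\end{equation}
where $P_{u,t}$ is a vector of polynomials of degree at most $L$.

\emph{Step 4: the difference swap.} Here $\gamma=1/D\le1/R$, so the error in
\eqref{eq:approx} is $O(R^{-(j+1)k})$. The weights $\mu(u)$ in $B_{w,\bs s,i}$ are positive
and affine in $i$, and their sum is the size. Hence $S^t$ is a polynomial in $i$ of degree
at most $L+1$, up to an error of $O(R^{-(j+1)k})$ times the size. Since $L+1<K$, the
difference swap of $B_{w,\bs s,0},\dots,B_{w,\bs s,K}$ annihilates the polynomial parts of
$H^t$ and $S^t$. So it is $O(R^{-(j+1)k})$-faint in all $m$ environments.
\end{proof}

\begin{theorem}
\label{th:certlower}
Let $M\in\cM^*_{\{\mathrm{mean},\mathrm{max}\}}$ output $0$ on every tree in $\cTp$ that
violates $\chi_d$. There is a constant $C$ such that, for every large $n$, some
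$G\in\cTp$ with $n$ nodes satisfies
\[
  G\models\chi_d\qquad\text{and}\qquad M(G)\le C\,n^{-\kappa(d,k)}.
\]
In particular, if $M$ recognises $\chi_d$ over $\cTp$ with certainty $c(n)$, then
$c(n)=O(n^{-\kappa(d,k)})$.
\end{theorem}

\begin{proof}
Carry out Step~1 of the previous proof with $j=d-1$ and $m=1$. The size of the branches is
an increasing affine function of $R$. Given a large $n$, we can thus choose $R=\Theta(n)$
and add $O(1)$ to the multiplicity of the blank leaf so that the size is exactly $n$.

Now carry out Steps~2 and~3 for the closed run instead of a run in a given environment.
Lemmas~\ref{lem:lipschitz} and~\ref{lem:piecewise} both cover this case. We obtain trees
$G_i=B_{w,\bs s,i}$ in $\cTp$, for $0\le i\le K$, that have $n$ nodes and satisfy
\eqref{eq:approx}. Only $G_0$ satisfies $\chi_d$. Hence
\[
  M(G_0)=\sum_{i=0}^K(-1)^i\binom Ki M(G_i)=O\bigl(\gamma R^{1-dk}\bigr),
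\]
where now $\gamma=\max(1/D,|T|/n)$. If $d=1$, then $|T|=1$ and $\gamma\le1/R$. If $d\ge2$,
we use $\gamma\le1$. In both cases the right side is $O(n^{-\kappa(d,k)})$.
\end{proof}

The output $0$ on negative instances is no real restriction. If a network accepts above a
fixed threshold $\vartheta$, we can apply the theorem to $\relu(M-\vartheta)$. So its
margin above the threshold obeys the same bound.

Both lower bounds also apply to the global fragments of \cite{SBL}. There, Lemma~1 decides
the negation of a single homogeneous global constraint of degree $k$ with $k+1$ layers.
Theorem~1 recognises global formulas of modal depth $1$ over marked graphs with certainty
$n^{-O(k)}$.

\begin{corollary}
For every $k\ge2$, the number of layers in \cite[Lemma~1]{SBL} is optimal, and the exponent
of the certainty in \cite[Theorem~1]{SBL} cannot be made smaller than $k$.
\end{corollary}

\begin{proof}
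For $d=1$, the trees in the proofs of Theorems~\ref{th:layerlower} and~\ref{th:certlower}
are stars, on which $\Eout$ and $\top$ agree at the root. The constraint $x^k\le y$ can be
replaced by the homogeneous constraint $x^k-yz^{k-1}\le0$, where $z$ counts the marked
nodes.
\end{proof}

\subsection*{Matching Upper Bound}

For $d\ge2$, Theorems~\ref{th:layerupper} and~\ref{th:certlower} differ by a factor $n$.
The lower bound is the correct one. A child of the root produces a very weak signal only if
it has many children, and then it can use them to increase its weight in the global mean.

\begin{theorem}
\label{th:certupper}
Let $\varphi\in\PML^{\mathrm{out}}_{d,k}$. There is an MPNN in $\cM_{\{\mathrm{mean}\}}$
with $O(dk)$ layers that recognises $\varphi$ over $\cT$ with certainty $n^{-\kappa(d,k)}$.
In $\cM_{\{\mathrm{mean},\mathrm{sum}\}}$, certainty $1$ is attainable with $O(dk)$ layers.
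\end{theorem}

\begin{proof}
For $d=1$, the first claim is Theorem~\ref{th:layerupper}. For $d\ge2$ we modify its proof.
Put $\eta=\varepsilon_{d-2}\,n^{1-k}$. In stage $d-1$, each node $u$ of depth at most $1$
computes $\eta/D_u$ by a division. As $\eta/D_u\le\varepsilon_{d-2}/D_u^k$, it can use this
number in place of $\varepsilon_{d-1}$, both in \eqref{eq:clip} and in the Boolean
operations. Its flags $F_\theta(u)$ then take the values $0$ and $\eta/D_u$.

Suppose that all nodes hold the same $y\in[0,\eta]$. After one division, each node computes
\[
  g(u)=\min\bigl(y/D_u,\ F_\theta(u),\ \nu(u)\bigr).
\]
This is $y/D_u$ if $u$ is an out-neighbour of the root of type $\theta$, and $0$ otherwise.
In the next layer, each node other than the root adds the value $g$ of its parent to its
own. (The root is exempted by taking the minimum of the fetched value and $1-\lambda_0$.)
Each $g(u)$ is now counted at exactly $D_u$ nodes, so the global mean is $yn_\theta/n$.

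With this multiplication, which takes three layers, the final stage computes $\eta X/n^k$
for all monomials $X$ of degree at most $k$. It then evaluates $\varphi$ with certainty
$\eta\,n^{-k}=n^{-(dk-1)}$.

For the second claim, take the network of Theorem~\ref{th:layerupper} and form the minimum
of its output and the mark. One global sum passes the root's output to all nodes. Each of
$dk$ further global sums multiplies it by $n$.
\end{proof}

\begin{example}
Consider quadratic constraints nested twice, that is, $d=k=2$. Over $\cT$, six layers of
mean aggregation suffice for every such formula, and no network with five layers decides
$\varphi_2$. Mean aggregation attains certainty $n^{-3}$ for every such formula, and mean
and max together cannot exceed $O(n^{-3})$ for $\chi_2$.
\end{example}

\section{Summary and Outlook}
\label{sec:outlook}

We showed that the translation of Peano modal logic into MPNN on tree-like graphs can be
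improved by at most a constant factor in the number of layers. Without sum aggregation, the
same holds for the exponent of the certainty. On trees we determined the constants. The
propositional part costs one layer, each inner modality costs $2k-1$ layers, and the
outermost modality costs $k$ (Theorems~\ref{th:layerlower} and~\ref{th:layerupper}). Each
modality costs a factor $n^k$ in certainty, and with nesting exactly one factor $n$ can be
recovered (Theorems~\ref{th:certlower} and~\ref{th:certupper}).

Three questions remain. For $d>k+1$ and without the parity colour, our bounds on layers
differ by $d-k-1$, which is time spent waiting for the mark to arrive. For $d\ge2$, we do
not know whether one network can be optimal in both layers and certainty. Finally, our
upper bounds cover only the outgoing modality, and formulas that mix ingoing and outgoing
modalities may need larger constants.

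\appendix

\section{Omitted Technicalities}
\label{app}

Let $\Omega\subseteq\mathbb R^r$, and let $Q$ be a finite set of real polynomials. The
\emph{cells} of $Q$ are the maximal subsets of $\Omega$ on which each member of $Q$ has a
constant sign in $\{-,0,+\}$. There are at most $3^{|Q|}$ cells. A function on $\Omega$ has
\emph{degree at most $\alpha$ over $Q$} if, on each cell, each of its coordinates agrees with
a polynomial of degree at most $\alpha$. Enlarging $Q$ preserves this property.

\begin{lemma}
\label{lem:piecewise}
Let $B(\omega)$, for $\omega\in\Omega$, be branches that differ only in the multiplicities of
the edges leaving the top. Suppose that these are affine in $\omega$, and that their sum and
$|B(\omega)|$ are constant. Run $M\in\cM^*_{\{\mathrm{mean},\mathrm{sum},\mathrm{max}\}}$ on
them. Suppose that at time $t$, over $Q$, the state of the top has degree at most $\alpha$
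and all other states have degree at most $\beta$. Then there is $Q'\supseteq Q$ over which
the states at time $t+1$ have degree at most
\begin{itemize}
\item $\max(\alpha,\beta+1)$ at the top and $\max(\alpha,\beta)$ elsewhere, for the runs in a
fixed environment;
\item $\max(\alpha,\beta+1)$ everywhere, for the closed runs.
\end{itemize}
Each coordinate of these states has constant sign on each cell of $Q'$. The members of
$Q'\setminus Q$ have degree at most $\max(\alpha,\beta+1)$. The number $|Q'|$ is bounded in
terms of $|Q|$, $M$ and the number of nodes of the underlying tree, independently of the
multiplicities, of $\Omega$ and of the environment.
\end{lemma}

\begin{proof}
All means have constant denominators. Weights that depend on $\omega$ occur only in the
outgoing sum and mean at the top and, in a closed run, in the global sum and mean. These
weights are affine, and they multiply states of nodes below the top. So these aggregates have
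degree at most $\max(\alpha,\beta+1)$ over $Q$. All other sums and means have degree at most
$\max(\alpha,\beta)$.

The rest of the layer consists of affine maps with constant coefficients and applications of
$\relu$, since $\max(a,b)=a+\relu(b-a)$. Affine maps do not raise degrees. To apply $\relu$
to a function $g$, add to the current set of polynomials one representative of $g$ for each
current cell. On each new cell $g$ has constant sign, so $\relu(g)$ equals $g$ or $0$ there.
The same refinement makes the signs of the new states constant on cells. A refinement takes a
set of $J$ polynomials to a set of at most $J+3^J$. The number of refinements is bounded in
terms of $M$ and the number of nodes.
\end{proof}

\begin{lemma}
\label{lem:curve}
For all positive integers $K,J,f$ there is an integer $N>f$ with the following property. Let
$Q$ be a set of at most $J$ real polynomials in $(x,y)$ of degree less than $k$. Then for some
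integer $x$, the points $(x,x^k-i)$ with $0\le i\le K$ lie in $[f,N]^2$ and in one cell of $Q$.
\end{lemma}

\begin{proof}
Suppose that every $N>f$ has a counterexample $Q_N$. Drop zero polynomials, pad with the
constant $1$, and rescale. We may then assume that $Q_N$ is a list of $J$ polynomials whose
coefficient vectors have norm $1$. Along a subsequence, these lists converge to a list of
nonzero polynomials $q_1,\dots,q_J$.

The substitution $y=x^k-i$ turns $x^\alpha y^\beta$ into a monic polynomial of degree
$\alpha+k\beta$. These degrees are pairwise distinct, because $\alpha<k$. So $q_l(x,x^k-i)$ is
a nonzero polynomial in $x$ whose leading term does not depend on $i$. Fix an integer
$x\ge f+K$ so large that, for each $l$, the $K+1$ values $q_l(x,x^k-i)$ are nonzero and have
the same sign. By convergence, the same holds for the members of $Q_N$, for all large $N$ in
the subsequence. Once also $N\ge x^k$, this contradicts the choice of $Q_N$.
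\end{proof}

\begin{lemma}
\label{lem:ball}
For all positive integers $r,E,f$ there is $\rho\in(0,1)$ with the following property. For
every nonzero real polynomial $q$ in $r$ variables of degree at most $E$, there is a point
$\bs s\in\{f+1,\dots,f+E+1\}^r$ such that $q$ has no zero within distance $\rho$ of $\bs s$.
\end{lemma}

\begin{proof}
A polynomial of degree at most $E$ that vanishes on this grid is zero. So the maximum of $|q|$
over the grid is a norm on a finite-dimensional space. Scale $q$ to norm $1$, and let $\bs s$
be a grid point with $|q(\bs s)|=1$. By compactness, the polynomials of norm $1$ have a common
Lipschitz constant $C\ge1$ on $[f,f+E+2]^r$. Take $\rho=1/(2C)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABFR} J.~Aspnes, R.~Beigel, M.~Furst and S.~Rudich.
The expressive power of voting polynomials. \emph{Combinatorica} 14(2), 1994.

\bibitem{Barcelo} P.~Barceló, E.~V.~Kostylev, M.~Monet, J.~Pérez, J.~Reutter and J.~P.~Silva.
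The logical expressiveness of graph neural networks. In \emph{ICLR}, 2020.

\bibitem{Benedikt} M.~Benedikt, C.-H.~Lu, B.~Motik and T.~Tan.
Decidability of graph neural networks via logical characterizations. In \emph{ICALP}, 2024.

\bibitem{KB} S.~Khalife and A.~Basu.
On the power of graph neural networks and the role of the activation function.
arXiv:2307.04661, 2023.

\bibitem{KL} A.~Kuusisto and C.~Lutz.
Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

\bibitem{Loukas} A.~Loukas.
What graph neural networks cannot learn: depth vs width. In \emph{ICLR}, 2020.

\bibitem{MNSW} P.~B.~Miltersen, N.~Nisan, S.~Safra and A.~Wigderson.
On data structures and asymmetric communication complexity.
\emph{Journal of Computer and System Sciences} 57(1), 1998.

\bibitem{Nunn} P.~Nunn, M.~Sälzer, F.~Schwarzentruber and N.~Troquard.
A logic for reasoning about aggregate-combine graph neural networks. In \emph{IJCAI}, 2024.

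\bibitem{RTG} E.~Rosenbluth, J.~Tönshoff and M.~Grohe.
Some might say all you need is sum. In \emph{IJCAI}, 2023.

\bibitem{SBL} M.~Sälzer, P.~Bergsträßer and A.~W.~Lin.
The polynomial counting capabilities of message passing neural networks.
arXiv:2605.10393, 2026.

\bibitem{SKKZL} M.~Sälzer, C.~Köcher, A.~Kozachinskiy, G.~Zetzsche and A.~W.~Lin.
The counting power of transformers. In \emph{ICLR}, 2026. arXiv:2505.11199.

\bibitem{SL} M.~Schönherr and C.~Lutz.
Logical characterizations of GNNs with mean aggregation. arXiv:2507.18145, 2025.

\end{thebibliography}
\end{document}
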